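# Two Trusted Readings Restore Safety of Eigenvalue Observable Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system that can detect, but not correct, attacks on $s$ sensors may be left with several plausible states. If their trajectories diverge, no controller keeps them all in a bounded safe set. We ask how many sensors must be re-read over a trusted channel to remove this ambiguity, when they may be chosen after seeing the corrupted data. For noise-free $q$-eigenvalue observable systems we find the worst-case number exactly. It is zero, one or two according as $s/(q+1)$ lies in $(0,\frac12)$, $[\frac12,\frac56)$ or $[\frac56,1)$, and it is unbounded beyond that. In contrast, trusted sensors fixed in advance may have to be as numerous as the state variables. For an arbitrary $s$-sparse observable system, $7\mu$ readings suffice and $\mu$ can be necessary, where $\mu$ is the largest geometric multiplicity of an eigenvalue. After these readings the attack-free control barrier function filter can be used unchanged. Under small bounded noise, and for a barrier function with positive margin, the same number of readings per step maintains safety for all time.

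## I. Introduction

Sensor redundancy is the basic defense of a cyber-physical system against falsified measurements. Attacks on $s$ sensors can be detected if the system stays observable after any $s$ sensors are removed. They can be corrected only if it stays observable after $2s$ are removed [3], [4]. Tan, Ong, Tabuada and Ames call the range in between *severe* [1], [2]. They keep the system safe by imposing a control barrier function (CBF) condition at every plausible state, and in [1] they use the eigenspace decomposition of [5] to bound this condition efficiently, at the price of some conservatism.

Faster computation cannot remove the main obstacle in this regime. The attacker can sustain two plausible trajectories forever. If these differ in an unstable mode, one of them leaves every bounded set, whatever the controller does. Safety then requires information that the attacker cannot alter, and the question is how much.

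Existing designs obtain such information from a fixed set of secured sensors [6] or from a schedule of authenticated messages [7]. The controller could instead inspect the corrupted data first and then decide what to verify. The closest results of this kind concern distributed computation with $s$ malicious workers. If each task is replicated $s+\delta$ times in disjoint groups of workers, then recomputing $\lfloor s/\delta\rfloor$ disputed tasks is necessary and sufficient [8]; see [9], [10] for other task assignments. The method is to settle one dispute, discard the exposed workers and repeat. Applied to sensors, it gives a bound that grows with $s$.

In this paper, we show that the dependence on $s$ disappears. A query in [8] returns one task, whereas the record of a sensor reveals every mode that the sensor observes. That alone does not help, since a sensor may observe very few modes. The point is that an attacker with a budget of $s$ sensors can only create disputes on modes whose sensor sets overlap heavily. Our contributions are the following.

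1. For noise-free $q$-eigenvalue observable systems, the class studied in [1], we determine the worst-case number of trusted readings for every $q$ and $s$ (Theorem 1). Two readings, selected in polynomial time, suffice whenever $q\ge s$.
2. For noise-free $s$-sparse observable systems with geometric multiplicities at most $\mu$, the worst-case number lies between $\mu$ and $7\mu$ (Theorem 2). In particular, $7m$ readings suffice if the system is also controllable with $m$ inputs.
3. These readings restore the attack-free safety filter, and the lower bounds hold for safety as well. Under small bounded noise, the same number of readings per step suffices if the CBF has a positive margin (Theorem 3).

Several tools are borrowed. Selecting from a list of decodings with side information appears in [11], and testing a majority hypothesis first is standard in query learning [12]. Our counting inequalities adapt the erasure tree of [13] and the random pruning of [14]. Proposition 2 uses Bondy's forest argument [15]. Geometric multiplicity was identified as a complexity parameter in [5], [16].

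**Notation:** We write $[k]=\{1,\dots,k\}$. The distinct eigenvalues of $A$ are $\lambda_1,\dots,\lambda_r$, with generalized eigenspaces $V^j\subseteq\mathbb C^n$ and spectral projections $P_j$. We call $P_jx$ the value of *mode* $j$. "Minimal" refers to inclusion. Running times count exact arithmetic operations, given the spectral decomposition.

## II. Preliminaries and problem formulation

Consider the system
$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y_i(\tau)=C_ix(\tau)+e_i(\tau),\quad i\in[p],\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Each $C_i$ may have several rows. The signal $e_i$ is arbitrary for $i$ in a fixed unknown set $\Gamma_A$ and zero otherwise, where $|\Gamma_A|\le s$ and $s\ge1$. The attacker knows the system, the state and our strategy. Noise is added in Section V.

### A. Discrete-time safety filter

The safe set is $\mathcal C=\{x: h(x):=Hx+g\ge0\}$. Fix $\gamma\in(0,1]$ and let $K_0=H((1-\gamma)I-A)$. The safety filter at the state $x$ with margin $\beta\ge0$ is
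$$u(t)=\operatorname*{argmin}_u\|u-u_{\rm nom}(t)\|\quad\text{s.t.}\quad HBu+\gamma g\ge K_0x+\beta\mathbf 1.\tag{2}$$
For $\beta=0$ the constraint is the usual condition $h(Ax+Bu)\ge(1-\gamma)h(x)$ of [17], [18]. We call $h$ a *CBF with margin* $\beta$ if (2) is feasible at every $x\in\mathcal C$.

### B. Plausible states

At time $t\ge n-1$, stack the last $n$ samples of sensor $i$ and subtract the response to the known input. This gives
$$Y_i=\mathcal O_ix^*+E_i,$$
where $x^*=x(t-n+1)$, the matrix $\mathcal O_i$ stacks $C_i,\dots,C_iA^{n-1}$, and $E_i=0$ for $i\notin\Gamma_A$. A state $x$ is *plausible* if $\mathcal O_ix\ne Y_i$ for at most $s$ sensors. We often use that $\ker\mathcal O_i$ is invariant under every polynomial in $A$, and hence under every $P_j$.

**Definition 1** ([4], [5]). System (1) is *$q$-sparse observable* if it remains observable after any $q$ sensors are removed. It is *$q$-eigenvalue observable* if, for each $j$, at least $q+1$ sensors satisfy $\ker(A-\lambda_jI)\cap\ker C_i=\{0\}$.

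The second property implies the first, and they coincide when all geometric multiplicities equal one [5].

### C. Trusted readings

**Definition 2.** A *trusted reading* of sensor $i$ returns its uncorrupted record $\mathcal O_ix^*$. A *strategy* chooses each sensor to be read from the data $Y$ and the earlier readings. Strategies are deterministic unless stated otherwise.

This models attacks on the communication path, together with a protected channel of small capacity that can be switched to any sensor.

**Remark 1.** It matters that a reading returns the true record. Suppose a test only told whether a sensor is attacked. Then $s+1$ sensors reporting different values of a scalar state could force $s$ tests.

**Problem 1** (Reconstruction). Find the least number of trusted readings that determines $x^*$ under every attack.

**Problem 2** (Safety). Use these readings to keep (2) feasible and the state in $\mathcal C$ for all time.

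## III. Two readings suffice under eigenvalue observability

In this section the system is $q$-eigenvalue observable. We put
$$d=q+1,\qquad \delta=d-s,$$
and we assume $\delta\ge1$ until Section III-E.

### A. Votes and candidates

For each mode $j$, fix a set $N_j$ of exactly $d$ sensors as in Definition 1. For $i\in N_j$, the invariant subspace $\ker\mathcal O_i$ contains no eigenvector for $\lambda_j$, so it lies in $\ker P_j$. Hence $G_{j,i}\mathcal O_i=P_j$ for some matrix $G_{j,i}$. As in [1], [5], we call $\mathrm x_{j,i}=G_{j,i}Y_i$ the *vote* of sensor $i$ on mode $j$. For later use we allow a vote to be *blank*, in which case it matches no value.

Sensor $i$ *dissents* from a tuple $z=(z_1,\dots,z_r)$ if its vote differs from $z_j$ for some $j$ with $i\in N_j$. Let $\mathcal I(z)$ be the set of dissenting sensors. The *candidates* are the members of
$$Z=\{z:|\mathcal I(z)|\le s\}.$$
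Each $z_j$ of a candidate receives a vote, so $Z$ is finite. The arguments below use only two facts about the true tuple $z^*=(P_jx^*)_j$: it is a candidate, and a reading of sensor $i$ reveals $z_j^*$ whenever $i\in N_j$.

For a nonempty $W\subseteq Z$, define
$$S(W)=\bigcap_{z\in W}\mathcal I(z),\qquad D(W)=d-|S(W)|\ge\delta.\tag{3}$$
Once we know that $z^*\in W$, the sensors in $S(W)$ are known to be attacked. A set $J$ of modes *separates* $W$ if any two members of $W$ differ on some mode in $J$.

### B. Two counting lemmas

**Lemma 1.** Let $k\ge1$, and let $\Delta_1,\dots,\Delta_k,I_1,\dots,I_k$ be sets of sensors with $|\Delta_j|\ge d$ and $|I_j|\le s$. If $\Delta_j\subseteq I_j\cup I_l$ for all $l\ne j$, then $|\bigcap_j\Delta_j|\ge k\delta$.

*Proof.* For a sensor $i$, let $T=\{j:i\in\Delta_j\}$ and $T'=\{j:i\in I_j\}$. Either $T\subseteq T'$, or some $j$ lies in $T\setminus T'$, in which case $T'=[k]\setminus\{j\}$. Thus $|T|-|T'|\le0$ unless $T=[k]$, and $|T|-|T'|\le1$ always. Summing over sensors gives $kd-ks\le|\bigcap_j\Delta_j|$. ∎

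**Lemma 2.** If $J$ is a minimal set of modes that separates a nonempty $W\subseteq Z$, then
$$\delta|W|+\sum_{j\in J}|S(W)\setminus N_j|\le D(W).\tag{4}$$

*Proof.* We use induction on $|W|$. If $|W|=1$, then $J=\emptyset$ and (4) follows from (3).

Otherwise pick $j_0\in J$ and split $W$ by the value of mode $j_0$ into classes $W_1,\dots,W_k$. Minimality gives $k\ge2$. Put $b=|S(W)\setminus N_{j_0}|$, so that $|N_{j_0}\setminus S(W)|=D(W)+b$. Each sensor of $N_{j_0}\setminus S(W)$ lies in all but at most one of the sets $S(W_c)\supseteq S(W)$. Therefore
$$\sum_c\big(D(W)-D(W_c)\big)\ge(k-1)\big(D(W)+b\big),$$
which gives $\sum_cD(W_c)\le D(W)-b$.

Choose a minimal $J_c\subseteq J\setminus\{j_0\}$ that separates $W_c$. The set $\{j_0\}\cup\bigcup_cJ_c$ separates $W$, so it equals $J$. Adding the inequalities (4) for the pairs $(W_c,J_c)$ and using $S(W)\subseteq S(W_c)$ proves the claim. ∎

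In particular $|Z|\le d/\delta$. The same bound applies to the first $j$ modes alone. Hence $Z$ can be listed in polynomial time by adding one mode at a time and discarding partial tuples with more than $s$ dissenters.

### C. Proposed algorithm

The first reading tests the outcome of plurality voting. If that outcome is wrong, the reading exposes at least $d/2$ sensors. One of the exposed sensors then observes every mode still needed to identify the state.

> **Algorithm 1: Reconstruction with two trusted readings**
>
> 1. List $Z$. If it has one element, return it.
> 2. For each $j$, let $w_j$ be a most frequent non-blank vote on mode $j$.
> 3. Find a minimal $J$ such that every $z\in Z\setminus\{w\}$ differs from $w$ on some mode in $J$.
> 4. Read a sensor in $\bigcap_{j\in J}N_j$. Let $W$ be the set of candidates that match the reading on $J$. If $W$ has one element, return it.
> 5. Find a minimal $J'$ that separates $W$.
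> 6. Read a sensor in $\bigcap_{j\in J'}N_j$, and return the member of $W$ that matches the reading on $J'$.

**Proposition 1.** If $s<d$, then Algorithm 1 is well defined, runs in polynomial time and returns $z^*$.

*Proof.* Minimal sets are found by greedy deletion. So it remains to show that the two intersections are nonempty.

By minimality, each $j\in J$ has a candidate $z^j$ that differs from $w$ on mode $j$ and on no other mode of $J$. For $l\in J\setminus\{j\}$, the candidates $z^j$ and $z^l$ differ on mode $j$, so $N_j\subseteq\mathcal I(z^j)\cup\mathcal I(z^l)$. Lemma 1 provides the sensor in Step 4.

Suppose $|W|\ge2$. No candidate other than $w$ agrees with $w$ on $J$. Hence the members of $W$ share a value other than $w_j$ on some mode $j\in J$. This value has at most $d/2$ votes, so $|S(W)|\ge d/2$. By Lemma 2,
$$\sum_{j\in J'}|S(W)\setminus N_j|<d-|S(W)|\le|S(W)|.$$
Some sensor of $S(W)$ therefore lies in every $N_j$ with $j\in J'$. ∎

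### D. When one reading is enough

**Proposition 2.** Suppose $6s<5d$, and let $J$ be a minimal set of modes that separates $Z$. Then some sensor lies in every $N_j$ with $j\in J$. Reading it determines $z^*$.

*Proof.* The hypothesis says $6\delta>d$, so $|Z|\le5$. For each $j\in J$, choose two candidates that differ on $j$ and on no other mode of $J$, and join them by an edge. These edges form a forest, because along a cycle some mode would change exactly once. Thus $|J|\le|Z|-1$. The case $|J|\le1$ is trivial, and three cases remain.

*Case 1: $|J|=2$.* Call the modes $1$ and $2$. Take an end of edge $1$ that differs on mode $1$ from both ends of edge $2$. Take an end of edge $2$ that differs on mode $2$ from both ends of edge $1$. These two candidates differ on both modes. Hence $|N_1\cup N_2|\le2s<2d$, and the sets meet.

*Case 2: $|J|\ge3$ and $|Z|=5$.* There is $j_0\in J$ such that the other edges form a connected graph. Indeed, four edges form a tree, from which we remove a leaf edge, and among three edges two must meet. The other edges then lie in a single class $W\ne Z$ of mode $j_0$, and $J\setminus\{j_0\}$ is a minimal separating set for $W$.

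For any other class $W_c$, the sensors in $N_{j_0}\setminus S(W_c)$ vote for the value of $W_c$. By Lemma 2 there are at least $D(W_c)\ge\delta|W_c|$ of them. So $S_0=N_{j_0}\cap S(W)$ has at least $\delta(5-|W|)$ elements. By Lemma 2 again, at most $d-|S_0|-\delta|W|$ of these miss some $N_j$ with $j\in J$. The number of common sensors is thus at least
$$2|S_0|-d+\delta|W|\ge(10-|W|)\delta-d\ge6\delta-d>0.$$

*Case 3: $|J|=3$ and $|Z|=4$.* The forest is a star or a path. For a star, apply Lemma 1 to the three leaves. For a path $z^0,z^1,z^2,z^3$, number the modes $1,2,3$ along the path. Give the candidates weights $2,1,1,2$ and the modes weights $2,1,2$. For a sensor $i$, let $T=\{j\in J:i\in N_j\}$. The candidates from which $i$ does not dissent all agree on $T$, which yields the following bounds.

| $T$ | $\{1\}$ or $\{3\}$ | $\{2\}$ | $\{1,2\}$ or $\{2,3\}$ | $\{1,3\}$ |
|---|---|---|---|---|
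| Weight of $T$ | 2 | 1 | 3 | 4 |
| Weight of the candidates from which $i$ dissents | $\ge2$ | $\ge3$ | $\ge3$ | $\ge4$ |

If no sensor had $T=J$, summing over sensors would give $5d\le6s$, a contradiction. ∎

### E. Attacking strategies and the exact count

**Theorem 1.** Let $R(q,s)$ be the least number of trusted readings that determines $x^*$, under every attack on at most $s$ sensors, in every noise-free $q$-eigenvalue observable system. With $d=q+1$,
$$R(q,s)=\begin{cases}0,& s<d/2,\\ 1,& d/2\le s<5d/6,\\ 2,& 5d/6\le s<d,\\ \infty,& s\ge d.\end{cases}$$
The finite values are attained in polynomial time. For $s\ge d$, a system of order $n$ can require $n$ readings. For $s\ge d/2$, a set of sensors chosen before the data are seen can require $n$ members.

*Proof.* The upper bounds follow from majority voting and Propositions 2 and 1.

For the lower bounds, let $A=\operatorname{diag}(2,3,\dots,n+1)$. A sensor of *type* $T\subseteq[n]$ measures $\sum_{j\in T}x_j$. It observes exactly the eigenvalues indexed by $T$, and it distinguishes two states exactly when they differ on $T$. A sensor *reports* $\xi$ if it transmits the output of the trajectory that starts at $\xi$ and is driven by the applied input. Let $\mathbf e_j$ denote the $j$th unit vector.

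First take $d$ sensors of type $\{j\}$ for each $j\in[n]$. If $s\ge d/2$, let $\lceil d/2\rceil$ sensors of type $\{j\}$ report $\mathbf e_j$, and let all others report $0$. Both $0$ and $\mathbf e_j$ are plausible, and only a sensor of type $\{j\}$ distinguishes them. Hence $R\ge1$, and a set chosen in advance must contain all $n$ types.

If $s\ge d$, let all these sensors report $0$ and let all readings confirm this. After fewer than $n$ readings some type $\{j\}$ is unread, and both $0$ and $\mathbf e_j$ remain possible.

Finally, let $5d/6\le s<d$, so that $d\ge6\delta\ge6$. Take $n=3$ and
$$z^0=(0,0,0),\quad z^1=(1,0,0),\quad z^2=(1,1,0),\quad z^3=(1,1,1).$$
Use the following sensors.

| Number | Type | Reports | Agrees with |
|---|---|---|---|
| $d-3\delta$ | $\{2,3\}$ | $z^0$ | $z^0,z^1$ |
| $3\delta$ | $\{1,2\}$ | $z^3$ | $z^2,z^3$ |
| $\delta$ | $\{1,3\}$ | $z^0$ | $z^0$ |
| $\delta$ | $\{1,3\}$ | $z^1$ | $z^1,z^2$ |
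| $\delta$ | $\{1,3\}$ | $z^3$ | $z^3$ |
| $d-6\delta$ | $\{1\}$ | $z^3$ | $z^1,z^2,z^3$ |

Each eigenvalue is observed by exactly $d$ sensors. The four states disagree with $s$, $5\delta$, $s$ and $s$ sensors, respectively, so all are plausible. Every sensor misses some mode $j$ and therefore cannot distinguish $z^{j-1}$ from $z^j$. One reading does not suffice. ∎

For instance, the unstable closed-loop example of [1] has $q=8$ and $s=5$. A single reading resolves every attack on it.

## IV. Beyond eigenvalue observability

We now assume only $s$-sparse observability, so possibly no sensor can determine a given mode by itself. Let $\mu=\max_j\dim\ker(A-\lambda_jI)$ and $d=s+1$.

In this section $\mathcal I(x)=\{i:\mathcal O_ix\ne Y_i\}$, and we allow complex plausible states. There are finitely many, since any $p-s$ sensors determine the state. For nonempty sets $W$ of plausible states, define $S(W)$ and $D(W)\ge1$ by (3).

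### A. Hidden directions

For $0\ne v\in V^j$, let $\sigma(v)$ be the last nonzero term of $v,(A-\lambda_jI)v,(A-\lambda_jI)^2v,\dots$. This is an eigenvector. Put
$$\Delta(v)=\{i:C_i\sigma(v)\ne0\}.$$
A vector is *hidden* from a set $\Gamma$ of sensors if it lies in $\ker\mathcal O_i$ for all $i\in\Gamma$. Let $\rho_j(\Gamma)\le\mu$ be the dimension of the part of $\ker(A-\lambda_jI)$ hidden from $\Gamma$.

Sparse observability and the invariance of $\ker\mathcal O_i$ give three facts.

* **(F1)** $|\Delta(v)|\ge d$.
* **(F2)** If $P_j(x-x')=v\ne0$, then every $i\in\Delta(v)$ has $\mathcal O_ix\ne\mathcal O_ix'$. Hence $\Delta(v)\subseteq\mathcal I(x)\cup\mathcal I(x')$.
* **(F3)** If $0\ne v\in V^j$ is hidden from $\Gamma$, then so is $\sigma(v)$. Hence $\rho_j(\Gamma\cup\{i\})<\rho_j(\Gamma)$ for every $i\in\Delta(v)$.

By (F3), once $\Gamma$ has been read, $\rho_j(\Gamma)$ further readings suffice to determine $P_jx^*$.

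**Lemma 3.** Split $W$ into classes $W_c$ by the value of mode $j$, and write $D=D(W)$ and $D_c=D(W_c)$. If $v$ is the difference between the values of two classes $c\ne c'$, then
$$0\le|S(W)\setminus\Delta(v)|\le D-D_c-D_{c'}.\tag{5}$$
Moreover,
$$\sum_cD_c^\mu\le D^\mu.\tag{6}$$

*Proof.* By (F2), $\Delta(v)\subseteq S(W_c)\cup S(W_{c'})$. This union contains $S(W)$ and has at most $d+D-D_c-D_{c'}$ elements. So (F1) gives (5).

For (6), let $K(\Gamma)=\{c:\Gamma\cap S(W_c)=\emptyset\}$. We prove by induction on $\rho=\rho_j(\Gamma)$ that
$$\sum_{c\in K(\Gamma)}(D_c/D)^{\rho}\le1.$$
This is clear if $|K(\Gamma)|\le1$. Otherwise, let $v$ be the difference between the values of two classes in $K(\Gamma)$. Each $i\in\Gamma$ agrees with a member of each of the two classes, so $v$ is hidden from $\Gamma$ and $\rho\ge1$.

Choose $T\subseteq\Delta(v)\setminus S(W)$ with $|T|=D$. For $i\in T$, (F3) and the induction hypothesis give
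$$\sum_{c\in K(\Gamma\cup\{i\})}(D_c/D)^{\rho-1}\le1.$$
Since $|S(W_c)\setminus S(W)|=D-D_c$, each $c\in K(\Gamma)$ occurs in this sum for at least $D_c$ choices of $i$. Averaging over $T$ completes the induction. Taking $\Gamma=\emptyset$ gives (6). ∎

### B. Exposing attacked sensors

**Lemma 4.** Given a set $W\ni x^*$ of plausible states, at most $\mu$ readings either determine $x^*$ or produce $W'\subseteq W$ with $x^*\in W'$ and $D(W')\le D(W)/2$.

*Proof.* For each $j$, let $w_j$ be the value of a class of mode $j$ with the largest $D_c$, and put $w=\sum_jw_j$. By (5), every other class has $D_c\le D(W)/2$. So it suffices to show that $x^*=w$, or to determine $P_jx^*$ for some $j$ with $P_jx^*\ne w_j$.

Let $\Gamma$ be the set of sensors read so far in this procedure. Let $W_\Gamma$ consist of the members of $W$ consistent with those readings. Starting from $\Gamma=\emptyset$ and $J=[r]$, we maintain two properties:

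* (a) every $x\in W_\Gamma\setminus\{w\}$ differs from $w$ on some mode in $J$;
* (b) $\rho_j(\Gamma)\le\mu-|\Gamma|$ for all $j\in J$.

Shrink $J$ until it is minimal for (a). If it is empty, then $x^*=w$. Otherwise each $j\in J$ has a state $x^j\in W_\Gamma$ that differs from $w$ on $j$ and on no other mode of $J$. Put $v^j=P_j(x^j-w)$.

Suppose some $v^j$ is not hidden from $\Gamma$. Since $P_j(x^j-x^*)$ is hidden, $P_jx^*\ne w_j$. By (b), we can determine $P_jx^*$ within a total of $\mu$ readings.

Suppose instead that all $v^j$ are hidden. For $l\in J\setminus\{j\}$ we have $P_j(x^j-x^l)=v^j$. By (F1), (F2) and Lemma 1, some sensor lies in every $\Delta(v^j)$. Read it and repeat. Property (a) persists, and (F3) preserves (b). By (b), this step occurs at most $\mu$ times. ∎

### C. Separating the remaining states

**Lemma 5.** Let $S\ne\emptyset$ be a set of sensors. Let $\mathcal V\subseteq V^j\setminus\{0\}$ be finite, with $|S\setminus\Delta(v)|\le\theta|S|$ for all $v\in\mathcal V$. Draw $2\mu$ sensors independently and uniformly from $S$. Then some $v\in\mathcal V$ is hidden from all of them with probability at most $4^\mu\theta^{\mu+1}$.

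*Proof.* Before each draw, take the first $v\in\mathcal V$ hidden from the earlier draws, if there is one. Call the draw *wasted* if it falls outside $\Delta(v)$. Given the past, this has probability at most $\theta$. If a vector of $\mathcal V$ is hidden at the end, then by (F3) at most $\mu-1$ draws were not wasted. So at least $\mu+1$ were wasted, which has probability at most $\binom{2\mu}{\mu+1}\theta^{\mu+1}$. ∎

**Theorem 2.** In a noise-free $s$-sparse observable system whose eigenvalues have geometric multiplicity at most $\mu$, at most $7\mu$ trusted readings determine $x^*$. For fixed $\mu$, they can be selected in polynomial time. Conversely, for all $\mu$ and $s$, some such system requires $\mu$ readings, even though it is $(2s-1)$-sparse observable.

*Proof.* Starting from all plausible states, apply Lemma 4 three times. This takes at most $3\mu$ readings. Unless $x^*$ is already known, we obtain $W\ni x^*$ with $D(W)\le d/8$. Thus $S=S(W)$ satisfies $|S|\ge7D(W)$.

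Build a tree with root $W$ by repeatedly splitting a set along a mode that is not constant on it, until only singletons remain. At each internal node $U$, designate a child $U^\circ$ with the largest $D$ as *heavy*, and put $a(U)=D(U)-D(U^\circ)$. By (5), every other child has $D$ at most $D(U)/2$. Note that $S\subseteq S(U)$.

*First batch.* By (6), the children $U_c$ of $U$ satisfy
$$\sum_cD(U_c)^{\mu+1}\le D(U^\circ)D(U)^\mu\le D(U)^{\mu+1}-a(U)^{\mu+1}.$$
Summing over the tree gives $\sum_Ua(U)^{\mu+1}\le D(W)^{\mu+1}$.

Let $\mathcal V_U$ consist of the differences, in the splitting mode, between $U^\circ$ and the other children. By (5), Lemma 5 applies to $\mathcal V_U$ with $\theta=a(U)/|S|$. The failure probabilities add up to at most $4^\mu/7^{\mu+1}<1$. So there are at most $2\mu$ sensors from which no vector of any $\mathcal V_U$ is hidden. Read them, and let $W'$ consist of the members of $W$ consistent with these readings.

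*Second batch.* Call $U$ *open* if at least two of its children meet $W'$. Differences between members of $W'$ are hidden from the first batch, and so are their projections. Hence the heavy child of an open node does not meet $W'$. By (6), the children of an open node that meet $W'$ therefore satisfy
$$\sum D(U_c)^{\mu+1}\le\tfrac12D(U)^{\mu+1}.$$
Any other internal node that meets $W'$ has exactly one child that does, and $D$ does not increase along that edge. Summing over the nodes that meet $W'$ gives
$$\sum_{U\text{ open}}D(U)^{\mu+1}\le2D(W)^{\mu+1}.$$

At each open node, apply Lemma 5 to the differences, in the splitting mode, between all pairs of children. By (5) we may take $\theta=D(U)/|S|$. The failure probabilities add up to at most $2\cdot4^\mu/7^{\mu+1}<1$. Any two members of $W'$ part at an open node, so some set of at most $2\mu$ sensors distinguishes all of them. Reading it determines $x^*$.

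*Running time.* Applying (6) down a splitting tree shows that there are at most $d^\mu$ plausible states. They can be listed one mode at a time, as follows. A sensor with $Y_i\notin\operatorname{range}\mathcal O_i$ disagrees with every state. Otherwise $Y_i=\mathcal O_i\xi_i$, and sensor $i$ agrees with $x$ exactly when $\mathcal O_iP_j(x-\xi_i)=0$ for all $j$. By (F1) and (F3), each mode of a plausible state is determined by at most $\mu$ agreeing sensors, which leaves $O(p^\mu)$ possible values.

After adding mode $j$, discard the partial states that disagree with more than $s$ sensors. The survivors are plausible states of the $s$-sparse observable restriction to $V^1\oplus\dots\oplus V^j$, so at most $d^\mu$ remain. Finally, each batch is found by searching through $p^{2\mu}$ tuples.

*Lower bound.* Take $A=2I_\mu$ and $\mu+1$ groups of $s$ identical sensors, measuring $x_1,\dots,x_\mu$ and $\sum_kx_k$, respectively. Every nonzero state is seen by at least two groups, so the system is $(2s-1)$-sparse observable. Let the first $\mu$ groups report $0$ and the last report $\mathbf e_1$. Each of the states $\mathbf e_1,\dots,\mathbf e_\mu,0$ disagrees with exactly one group, a different one for each state. If $\mu-1$ readings confirm the data, two groups are unread and two states remain possible. ∎

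If $(A,B)$ is controllable, the Popov–Belevitch–Hautus test gives $\mu\le m$. So $7m$ readings suffice for any controllable $s$-sparse observable plant. With a single input, Theorem 1 reduces this to two.

## V. Safe control with trusted readings

Now add process noise to the state equation in (1) and measurement noise to every sensor, each of norm at most a known $\eta$. A trusted reading is free of attack but contains the same noise. Intact and trusted records then lie within a fixed multiple of $\eta$ of $\mathcal O_ix^*$, regardless of the input.

### A. Reconstruction under bounded noise

For eigenvalue observable systems, choose $\epsilon$ proportional to $\eta$ such that all intact and trusted votes on each mode $j$ lie within $\epsilon$ of $P_jx^*$.

**Proposition 3.** Let the system be $q$-eigenvalue observable with $q\ge s$, and put $L=\lfloor d/\delta\rfloor$. With $R(q,s)\le2$ readings and in polynomial time, every mode can be estimated within $(8L-3)\epsilon$. If this is repeated at every time step, readings are needed at no more than $\lfloor s/\delta\rfloor$ steps in total.

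*Proof.* On each mode, make a vote blank if fewer than $\delta$ of the original $d$ votes, itself included, lie within $2\epsilon$ of it. Also make blank all votes of sensors exposed at earlier steps. Join two remaining votes if their distance is at most $4\epsilon$, and label each vote by its connected component.

There are at least $\delta$ intact votes on mode $j$, and they are pairwise within $2\epsilon$. So they all remain and share a label $z_j^*$. A trusted vote is within $2\epsilon$ of an intact one. Its nearest remaining vote is then within $4\epsilon$ of that intact vote, and so has label $z_j^*$. The labels thus satisfy the two facts used in Section III, and we recover $z^*$ with $R(q,s)$ readings.

Output any vote with label $z_j^*$. Consider a shortest path to it from an intact vote, with $\ell$ edges. Its vertices at even positions are pairwise more than $4\epsilon$ apart. Their balls of radius $2\epsilon$ are therefore disjoint, and each contains at least $\delta$ of the $d$ votes. Hence $\ell\le2L-1$, and the error is at most $4\epsilon(2L-1)+\epsilon$.

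After each step, declare $\mathcal I(z^*)\subseteq\Gamma_A$ exposed. A reading is taken only if there is another candidate $z$, which differs from $z^*$ on some mode $j$. The set $N_j\setminus\mathcal I(z)$ has at least $\delta$ members, all in $\mathcal I(z^*)$. None was exposed before, since exposed sensors dissent from every candidate. So each step with a reading exposes at least $\delta$ new sensors. ∎

The next two results are proved in the Appendix. The first removes the factor $L$ by randomization. The second covers all sparse observable systems.

**Proposition 4.** Let the system be $q$-eigenvalue observable with $q\ge s$, and let $k\ge1$. A randomized polynomial-time strategy with at most $3k$ readings estimates all modes within $9\epsilon$ with probability at least $1-3\cdot2^{-k}$. Its random choices must be independent of the data and the state.

**Proposition 5.** Suppose that $R$ readings determine $x^*$ in a noise-free $s$-sparse observable system. Then under noise, $R$ readings give an estimate with error at most $\kappa_0\eta$, where $\kappa_0$ depends only on $A$, the $C_i$ and $s$.

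Proposition 5 makes no claim about running time, and its constant may be large.

### B. Closed-loop safety

**Theorem 3.** Let the system be $s$-sparse observable, with $x(n-1)\in\mathcal C$. Put $R=R(q,s)\le2$ if it is $q$-eigenvalue observable with $q\ge s$, and $R=7\mu$ otherwise.

1. Suppose there is no noise and $h$ is a CBF with margin $0$. After at most $R$ readings at time $n-1$, and no later ones, the controller can apply (2) at the true state with $\beta=0$. The filter is always feasible, and $x(t)\in\mathcal C$ for all $t\ge n-1$.
2. Suppose $h$ is a CBF with margin $\beta_0>0$. There is a constant $c>0$, depending only on $A$, the $C_i$, $H$, $\gamma$, $q$ and $s$, with the following property. If $2c\eta\le\beta_0$, then at most $R$ readings per step give an estimate at which (2) with $\beta=c\eta$ is always feasible, and $x(t)\in\mathcal C$ for all $t\ge n-1$. In the eigenvalue observable case, at most $\lfloor s/(q+1-s)\rfloor$ steps use any reading.

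Conversely, consider the noise-free systems used for the lower bounds in Theorems 1 and 2, with any $B$. A deterministic controller limited to fewer readings than the lower bound, over its entire run, has unbounded trajectories starting arbitrarily close to the origin.

*Proof.* For the first claim, Theorem 1 or 2 gives $x(0)$, and the known inputs then give every $x(t)$. The constraint in (2) yields $h(x(t+1))\ge(1-\gamma)h(x(t))\ge0$ by induction.

For the second claim, apply Proposition 3 or 5 to the last $n$ samples, take real parts and propagate to time $t$. This gives $\|\hat x(t)-x(t)\|\le\kappa\eta$ for a constant $\kappa$. We tighten the constraint as in measurement-robust CBFs [19], with $c=1+\kappa\|K_0\|+\|H\|$.

If $x(t)\in\mathcal C$, some input satisfies the constraint at $x(t)$ with margin $\beta_0$. It satisfies the constraint at $\hat x(t)$ with margin $\beta_0-c\eta\ge c\eta$, so the filter is feasible. The margin $c\eta$ absorbs both the estimation error and the process noise. Hence $h(x(t+1))\ge(1-\gamma)h(x(t))\ge0$, and induction applies. The bound on the number of steps is in Proposition 3.

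For the converse, the attacks in Theorems 1 and 2 can be sustained forever and scaled by any nonzero factor. With too few readings, two distinct initial states $x,x'$ produce the same data and the same readings at all times, and thus the same inputs. All eigenvalues exceed one, so $A^t(x-x')$ is unbounded. ∎

## VI. Conclusion

We determined how much trusted information a severe sensor attack makes necessary. For eigenvalue observable systems with enough redundancy to detect the attack, two sensor readings chosen online replace the additional redundancy needed to correct it, and the thresholds for zero, one and two readings are exact. For sparse observable systems the worst-case number is proportional to the largest geometric multiplicity. The best constant, which lies between $1$ and $7$, remains open. We also do not know whether a deterministic strategy with a bounded number of readings can achieve a noise amplification independent of $s$.

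## Appendix: Proofs of Propositions 4 and 5

*Proof of Proposition 4.* After each reading, *expose* every sensor whose vote on some mode is more than $2\epsilon$ from a trusted vote on that mode. The set $S$ of exposed sensors lies in $\Gamma_A$. Call the other sensors and their votes *live*.

A vote on mode $j$ is *wrong* if it is more than $3\epsilon$ from $P_jx^*$. Reading a sensor in $N_j$ exposes all wrong voters on $j$. A mode is *bad* if at least half of its live votes are wrong. Every mode has at least $d-|S|$ live votes, so reading a sensor that votes on a bad mode at least halves $d-|S|$.

Let $w_j$ be a live vote with the most live votes within $4\epsilon$ of it. If $j$ is not bad, an intact vote has more than half of the live votes within $4\epsilon$. So $w_j$ does too, and it is within $4\epsilon$ of a vote that is not wrong. Its error is then at most $7\epsilon$.

Perform the following stage twice. Compute $w$, and let $U$ be the set of live sensors with a vote more than $8\epsilon$ from the corresponding $w_j$. If $U=\emptyset$, return $w$, whose error is at most $9\epsilon$ on every mode. Otherwise read $k$ independent uniform members of $U$. If this does not halve $d-|S|$, return the $w$ computed before the readings.

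Suppose some $w_j$ has error above $9\epsilon$. Then $j$ is bad and $N_j\setminus\Gamma_A\subseteq U$. Every intact member of $U$ votes on a mode where $w$ has error above $7\epsilon$, and that mode is bad. So the members of $U$ that vote on no bad mode lie in $\Gamma_A\setminus N_j$. Since $s<d$, we have $|\Gamma_A\setminus N_j|<|N_j\setminus\Gamma_A|$. Each draw therefore votes on a bad mode with probability above $1/2$, and the stage returns an inaccurate $w$ with probability at most $2^{-k}$.

If neither stage returns, the exposed set $S_0$ satisfies $|S_0|\ge3d/4$, so $|\Gamma_A\setminus S_0|<|S_0|/3$. Read $k$ independent uniform members of $S_0$, recompute $w$ and return it.

For the analysis, select modes one at a time. Select $j$ if it has more than $|S_0\setminus N_j|$ wrong voters that are outside $S_0$ and are not wrong voters on a mode already selected. Stop when no such mode exists. Over the selected modes,
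$$\sum_j|S_0\setminus N_j|\le|\Gamma_A\setminus S_0|<|S_0|/3.$$
So with probability at least $1-3^{-k}$, some draw lies in every selected $N_j$ and exposes all their wrong voters. Each mode $j$ then has at most $|S_0\setminus N_j|$ wrong live votes and at least $\delta+|S_0\setminus N_j|$ intact ones. No mode is bad, and all errors are at most $7\epsilon$. ∎

*Proof of Proposition 5.* Let $\epsilon$, proportional to $\eta$, bound the errors of intact and trusted records. For each set $\Gamma$ of $p-s$ sensors, let $x_\Gamma(Y)=\mathcal O_\Gamma^\dagger Y_\Gamma$ be the least-squares estimate from their stacked records. Let $\mathcal F$ be the finite family of linear maps
$$Y\mapsto\mathcal O_\Gamma x_\Gamma(Y)-Y_\Gamma,\qquad Y\mapsto\mathcal O_i\big(x_\Gamma(Y)-x_{\Gamma'}(Y)\big).$$

Fix $M>0$, and start with $Y'=Y$ and $\epsilon'=\epsilon$. While some $f\in\mathcal F$ has $0<\|f(Y')\|\le M\epsilon'$, project $Y'$ orthogonally onto the common kernel of $f$ and the maps that already vanish at $Y'$. This moves $Y'$ by at most $c_1M\epsilon'$, where $c_1$ depends only on $\mathcal F$. Then multiply $\epsilon'$ by $1+c_1M$.

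The process stops within $|\mathcal F|$ steps. At that point $\|Y'-Y\|\le\epsilon'$ and $\epsilon\le\epsilon'\le(1+c_1M)^{|\mathcal F|}\epsilon$. Moreover, each $f(Y')$ is zero or has norm above $M\epsilon'$.

Let $\Gamma$ consist of intact sensors, and put $x'=x_\Gamma(Y')$. There is a constant $c_2$, independent of $M$, such that $c_2\epsilon'$ bounds $\|x'-x^*\|$, the residual $\|\mathcal O_\Gamma x'-Y'_\Gamma\|$, and the distance from any trusted record of sensor $i$ to $\mathcal O_ix'$. Take $M=2c_2$.

The residual is then zero, so $Y'$ is valid noise-free data for the state $x'$. Distinct vectors of the form $\mathcal O_ix_{\Gamma'}(Y')$ are more than $2c_2\epsilon'$ apart. Rounding a trusted record to the nearest of them therefore gives $\mathcal O_ix'$ exactly. The noise-free strategy, run on $Y'$ with rounded readings, returns $x'$. ∎
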